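\documentclass[11pt,reqno]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}

\title{Optimization on Graphs via Taut Strings:\\ The Optimal Regret for Graph Mat\'ern Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

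\begin{document}
\maketitle

\begin{abstract}
This paper determines how well a sample from a Mat\'ern Gaussian process on a graph with $N$ vertices can be maximized using $N^b$ adaptive queries. Up to $o(\sqrt{\log N})$ standard deviations, the best achievable value is given by a taut string problem in a tube of width $b$. For any smoothness $s$ and any spectrally homogeneous graph, in particular any vertex-transitive graph, the tube is read off the eigenvalues of the graph Laplacian. For $s\le1$ we treat every weighted graph, and the tube is given by a majorizing measure. No manifold, dimension or degree bound is assumed. We deduce the exact exponent of the number of queries needed to approach the maximum and, as a by-product, a formula for cover times. An example shows that the spectral formula is false for squared exponential priors.
\end{abstract}

\section{Introduction}\label{sec:intro}
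Many expensive objectives are defined on a finite set whose only known structure is a similarity graph. The set may be a point cloud, the nodes of a network, or a space of combinatorial designs. A common strategy is to build a graph Gaussian process (GGP) from the graph Laplacian \cite{SY,BAT} and use it as a prior in Bayesian optimization \cite{KSY,COMBO,Wan}. Kim, Sanz-Alonso and Yang \cite{KSY} justified this strategy when the graph is sampled from a fixed manifold and the objective is smooth: far fewer queries than points then suffice. They closed by proposing GGPs for optimization over graphs with no underlying manifold. This paper asks how much a general graph can help, and which feature of the graph decides.

To be precise, consider the problem
\begin{equation}\label{eq:problem}
\text{maximize } f(x),\qquad x\in\M_N,
\end{equation}
where $\M_N$ is the vertex set of a weighted graph with $N$ vertices and Laplacian $\Delta_N$, and $f$ is Gaussian with covariance proportional to $(\kappa^2I+\Delta_N)^{-s}$. We scale $f$ to have variance of order one and allow $L=N^b$ queries. The graph and $\kappa$ may vary with $N$. We are interested in the multimodal regime, where $f$ has polynomially many competing peaks and its maximum is of order $\sqrt{\log N}$.

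In this regime the constant in front of $\sqrt{\log N}$ is the whole question. The best of $L$ random queries has expected value at most $\sqrt{2b\log N}$ when the variance is one, and exhaustive search yields at most $\sqrt{2\log N}$. A bound with an unspecified constant cannot separate these two. We identify the optimal constant for every $b\in(0,1]$.

\subsection{Overview of the Approach}
Suppose that the lowest $N^{h(q)}$ Laplacian modes carry a fraction $q$ of the variance of $f$. On a homogeneous graph, we show that the optimal value is asymptotically
\begin{equation}\label{eq:intro}
\sqrt{2\log N}\;\sup\Big\{\int_0^1\sqrt{\rho'(q)}\,dq\;:\;\rho\text{ nondecreasing},\ \ (h-b)_+\le\rho\le h\Big\}.
\end{equation}
The formula describes a search from coarse to fine scales. At the resolution that explains variance $q$, the graph splits into $N^{h(q)}$ regions, and the search keeps a fraction $N^{-\rho(q)}$ of them. It must keep at least one region and can afford at most $N^b$. These two requirements form a tube, through which $\rho$ is pulled like a string.

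Two properties are needed to make this picture rigorous. First, the fine part of the field must be impossible to extrapolate from a few queries. Second, the coarse part must take essentially only $N^{h(q)}$ values. The second property is the delicate one, since a combination of $k$ eigenvectors could a priori distinguish exponentially many regions. We show that Mat\'ern priors exclude this. For general $s$ the proof compares the covariance with the heat kernel. For $s\le1$ it uses potential theory and Ramsey's theorem to show that the Green function of every network is ultrametric up to bounded multiplicity.

\subsection{Contributions and Related Work}
Theorem \ref{thm:spectral} proves \eqref{eq:intro} for every $s>0$. Theorem \ref{thm:general} gives the corresponding formula on arbitrary weighted graphs for $s\le1$. Each theorem consists of an algorithm and a matching bound for all adaptive algorithms. Corollary \ref{cor:budget} identifies the smallest $b$ for which the regret is $o(\sqrt{\log N})$. We are not aware of an earlier sharp formula for the optimal regret on a general class of graphs.

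Most guarantees for Gaussian process and graph bandits are stated through the information gain or an effective dimension \cite{Srinivas,Valko,KSY}. Recent work sharpens the treatment of misspecification \cite{MaranS} and proves worst-case lower bounds on manifolds and for general kernels \cite{Dorn,MaS}. Such upper bounds become informative once the budget exceeds the effective dimension, whereas Subsection \ref{ssec:torus} shows that polynomially fewer queries can suffice. For small budgets, W\"uthrich, Sch\"olkopf and Krause \cite{WSK} guarantee a fraction of about $\sqrt b$ of the optimum under any Gaussian prior. That rate is the one for independent values, so it does not measure the benefit of the graph.

The closest results concern Derrida's generalized random energy model on a tree \cite{Derrida}. There, the case $b=1$ of \eqref{eq:intro} is the ground state formula of Bovier and Kurkova \cite{BK}. The case $b=0$ is the threshold of Addario-Berry and Maillard \cite{ABM}, who proved that exceeding it takes $N^{\Omega(1)}$ queries. Legrand and Maillard \cite{LM} analyze beam search of width $N^{o(1)}$ in that model. Our formula interpolates between the two endpoints, and it applies to graphs in which no tree is given. Hidden tree structure is well known for the planar free field \cite{BDG}, while \cite{BKis} studies models without it.

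When $s=1$ and $b=1$ our problem is to compute the expected maximum of a Gaussian free field. Majorizing measures determine it up to a constant factor \cite{Talagrand}, and it governs the cover time of the graph \cite{DLP,Ding,Zhai}. It can also be approximated numerically to any fixed accuracy \cite{Meka}. Our theorems give an explicit formula with the sharp constant whenever this maximum is of order $\sqrt{\log N}$ standard deviations.

Several tools in the proofs are borrowed. We combine a multiscale second moment argument \cite{Kistler} with concentration, as in \cite{Frieze}. Balls in the spectral embedding of a graph were used in \cite{LOG} to bound eigenvalues. The extension of the free field to the edges of the graph is due to Lupu \cite{Lupu}.

\subsection{Outline}
\begin{itemize}
\item Section \ref{sec:main} defines the taut string functional and the algorithm, and states the main results.
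\item Section \ref{sec:examples} works out examples and the application to cover times.
\item Section \ref{sec:discussion} describes the limits of the theory.
\item The appendices contain the proofs of the results in Section \ref{sec:main}.
\end{itemize}

\subsection{Notation}
We write $R=\sqrt{2\log N}$, $a\wedge a'=\min\{a,a'\}$ and $a_+=\max\{a,0\}$. Limits are taken as $N\to\infty$ along an arbitrary sequence, and \emph{with high probability} means with probability tending to one. A set is \emph{$\eps$-separated} if its pairwise distances exceed $\eps$. Balls are closed. Derivatives of monotone functions are understood almost everywhere.

\section{The Taut String Formula}\label{sec:main}
Subsection \ref{ssec:problem} defines the optimal value and Subsection \ref{ssec:string} the functional that describes it. Subsection \ref{ssec:algorithm} presents an algorithm that is optimal for an abstract class of Gaussian fields. Subsection \ref{ssec:prior} introduces the graph priors, and Subsection \ref{ssec:results} states the main theorems.

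\subsection{Problem Formulation}\label{ssec:problem}
Let $f$ be a centered Gaussian vector indexed by $\M_N$, with known covariance. An algorithm chooses $z_1,\dots,z_L\in\M_N$ sequentially, possibly at random, and observes
\[
y_\ell=f(z_\ell)+\eta_\ell,\qquad \eta_\ell\overset{i.i.d.}{\sim}\mathcal N(0,\sigma^2),
\]
where $\sigma\ge0$ is fixed. As in \cite{KSY}, $z_L^*$ denotes the query with the largest value of $f$, and the simple regret is $r_{N,L}=\max f-f(z_L^*)$. The \emph{optimal value} is
\[
V_{N,L}=\sup_{\text{algorithms}}\E f(z_L^*),\qquad\text{so that}\qquad \inf_{\text{algorithms}}\E\, r_{N,L}=V_{N,N}-V_{N,L}.
\]
Throughout, $L=N^{b+o(1)}$ for a fixed $b\in(0,1]$.

\begin{remark}
Our algorithm names a single queried point as its answer. The results are therefore unchanged if $z_L^*$ is replaced by a point recommended from the noisy data. \hfill$\square$
\end{remark}

\subsection{Profiles and Taut Strings}\label{ssec:string}
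A \emph{profile} is a nondecreasing right-continuous function $v:[0,1]\to[0,\infty)$. Profiles converge to $v$ if they converge at $t=1$ and at every continuity point of $v$ in $(0,1)$. This is weak convergence of the associated measures, so the profiles with $v(1)\le1$ form a compact metrizable space. Let $h(q)=\min\{t:v(t)\ge q\}$ for $0\le q\le v(1)$. The \emph{taut string functional} is
\begin{equation}\label{eq:T}
T_b(v)=\sup\Big\{\int_0^{v(1)}\sqrt{\rho'(q)}\,dq\;:\;\rho\text{ nondecreasing},\ \ (h-b)_+\le\rho\le h\Big\}.
\end{equation}

The algorithm uses a discrete version. Given a grid $\mathbf t$ with points $0=t_0<\dots<t_J=1$, put $v_1=v(t_1)$ and $v_j=v(t_j)-v(t_{j-1})$ for $j\ge2$. Define
\begin{equation}\label{eq:Tdisc}
T_b(v;\mathbf t)=\max\Big\{\sum_{j=1}^J\sqrt{v_j\alpha_j}\;:\;\alpha\ge0,\ \ \sum_{l=i}^j\alpha_l\le\beta_{ij}\text{ for all }i\le j\Big\},\qquad \beta_{ij}=t_j-(t_{i-1}-b)_+ .
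\end{equation}
The next lemma is proved in Appendix \ref{app:string}.

\begin{lemma}\label{lem:string}
Let $v(1)\le1$ and let $\mathbf t$ have mesh at most $\delta$.
\begin{enumerate}
\item[(i)] Some maximizer in \eqref{eq:Tdisc} has partial sums $\rho_j=\alpha_1+\dots+\alpha_j$ with $t_j-b\le\rho_j\le t_j$.
\item[(ii)] If $0<b'\le b$, then $T_{b'}(v)\ge\sqrt{b'/b}\;T_b(v)$.
\item[(iii)] We have $T_b(v)\le T_b(v;\mathbf t)\le T_b(v)+\sqrt\delta+\delta/b$. In particular, $T_b$ is continuous in $v$.
\end{enumerate}
\end{lemma}

\subsection{Main Algorithm}\label{ssec:algorithm}
Write $f(x)=\ip{g}{\phi(x)}$, where $\phi$ takes values in a Hilbert space $\mathcal H$ and $g$ is a standard (isonormal) Gaussian on $\mathcal H$. The following definition isolates the two properties described in the introduction.

\begin{definition}\label{def:layered}
Let $\mu=\mu_N$ be probability measures on sets $S_N\subset\M_N$. We call $f$ \emph{layered on $(S_N,\mu)$ with profile $v$} if there are a countable dense set $D\subset(0,1)$ of continuity points of $v$ and maps $\phi_t:S_N\to\mathcal H$, $t\in D$, with the following properties. Put $\phi_0=0$, $\phi_1=\phi$ and
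\[
d_t(x,y)=\sup_{t'\in D\cup\{1\},\ t'\le t}\|\phi_{t'}(x)-\phi_{t'}(y)\|.
\]
For all fixed $t,t'\in D\cup\{1\}$ and $\eps>0$, uniformly over $x\in S_N$ and unit vectors $e\in\mathcal H$,
\begin{enumerate}
\item[(a)] $\ip{\phi_t(x)}{\phi_{t'}(x)}=v(t\wedge t')+o(1)$;
\item[(b)] $\mu\{y:d_t(x,y)\le\eps\}\ge N^{-t-o(1)}$;
\item[(c)] $\int\ip{e}{\phi(y)-\phi_t(y)}^2\,d\mu(y)\le N^{-t+o(1)}$.
\end{enumerate}
\end{definition}

For a layered field we construct in Appendix \ref{app:layered} a tree of cells with levels $\mathcal I_1,\dots,\mathcal I_J$. Level $j$ has at most $N^{t_j+o(1)}$ cells, and $\phi_{t_j}$ is nearly constant on each of them. A cell $I$ comes with a representative $x_I\in S_N$ and a sampling distribution $\mu_I$ concentrated near $x_I$. Averaging $f$ over $\mu_I$ removes the fine part of the field. Algorithm \ref{alg} descends the tree and discards the cells that fall behind the targets set by the taut string.

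\begin{algorithm}[h]
\caption{Taut String Search}\label{alg}
\begin{algorithmic}
\REQUIRE Tree of cells; variances $v_j$; targets $\alpha_j$; tolerance $\delta$; budget $L$.
\STATE Retain the root, with $Y=0$ and $\widehat F=0$.
\FOR{$j=1,\dots,J$ and each child $I\in\mathcal I_j$ of a retained cell $I^-$}
\STATE Query $\lceil\log^2N\rceil$ independent samples from $\mu_I$ and let $Y_I$ be the mean observation.
\STATE If $v_j>0$, set $\widehat X_I=(Y_I-Y_{I^-})/\sqrt{v_j}$. Otherwise draw $\widehat X_I\sim\mathcal N(0,1)$ independently.
\STATE Set $\widehat F_I=\big(\widehat F_{I^-}^2+(R\sqrt{\alpha_j}-\widehat X_I)_+^2\big)^{1/2}$ and retain $I$ if $\widehat F_I\le3\sqrt\delta R$.
\ENDFOR
\ENSURE $x_I$ for a retained $I\in\mathcal I_J$. If there is none, or the budget runs out, any queried point.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:layered}
Let $f$ be layered on $(S_N,\mu)$ with profile $v$, and let $\gamma>0$.
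\begin{enumerate}
\item[(i)] There is $c>0$ such that, for large $N$ and every algorithm with $L$ queries anywhere in $\M_N$,
\[
\Prob\big(z_\ell\in S_N\text{ and }f(z_\ell)\ge(T_b(v)+\gamma)R\text{ for some }\ell\le L\big)\le N^{-c}.
\]
\item[(ii)] With suitable inputs, Algorithm \ref{alg} returns with high probability a queried point $x\in S_N$ with $f(x)\ge(T_b(v)-\gamma)R$. The number $J$ of rounds does not depend on $N$.
\end{enumerate}
\end{proposition}

\subsection{The Prior: Mat\'ern GGPs}\label{ssec:prior}
Let $\Delta_N$ be the unnormalized Laplacian of arbitrary symmetric nonnegative weights on $\M_N$. Denote its eigenvalues by $\lambda_1\le\dots\le\lambda_N$ and its eigenvectors, orthonormal in $\mathbb R^N$, by $\psi_i$. Fix $s>0$ and let $\kappa=\kappa_N>0$. The Mat\'ern GGP, scaled to have average variance one, is
\begin{equation}\label{eq:ggp}
f=\sum_{i=1}^N\sqrt{Nw_i}\,\xi_i\psi_i,\qquad w_i=\frac{(\kappa^2+\lambda_i)^{-s}}{Z},\qquad\xi_i\overset{i.i.d.}{\sim}\mathcal N(0,1),
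\end{equation}
where $Z$ makes the $w_i$ sum to one. On a connected graph we also allow $\kappa=0$, with the convention $w_1=0$.

\subsubsection{Spectral Profiles}
The \emph{local spectral profile} at $x$ and its average over the vertices are
\[
v_{N,x}(t)=N\sum_{i:\,w_i\ge N^{-t}}w_i\psi_i(x)^2,\qquad v_N(t)=\sum_{i:\,w_i\ge N^{-t}}w_i,\qquad 0\le t<1,
\]
with $v_{N,x}(1)=\Var f(x)$ and $v_N(1)=1$. At most $N^t$ weights are as large as $N^{-t}$, and any $N^t$ weights below $N^{-t-\eps}$ sum to at most $N^{-\eps}$. Hence $v_N$ has the same limits as the fraction of variance carried by the lowest $N^t$ modes.

\begin{assumption}[Spectral homogeneity]\label{ass}
There is a profile $v$ such that $v_{N,x}\to v$ uniformly over $x\in\M_N$.
\end{assumption}

On a vertex-transitive graph $v_{N,x}=v_N$ for every $x$. By compactness, the assumption then holds along a subsequence of any sequence.

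\subsubsection{Free Fields}
We call $f\sim\mathcal N(0,G)$ a \emph{free field} if $Q=G^{-1}$ has nonpositive off-diagonal entries and nonnegative row sums. Every Mat\'ern GGP with $s\le1$ and $\kappa>0$ is a free field. Indeed, $A=\kappa^2I+\Delta_N$ satisfies $A^s\mathbf 1=\kappa^{2s}\mathbf 1$. For $s<1$, the matrix $A^s$ is a positive multiple of $\int_0^\infty(I-e^{-uA})u^{-1-s}du$, and $e^{-uA}$ has nonnegative entries.

For a probability measure $\mu$ on $\M_N$, put $B_x(q)=\{y:G(x,y)\ge q\}$ and define the profile
\[
v_{\mu,x}(t)=\max\{q:\mu(B_x(q))\ge N^{-t}\}\quad(0\le t<1),\qquad v_{\mu,x}(1)=G(x,x).
\]
The associated curve is $h(q)=1\wedge\log_N\big(1/\mu(B_x(q))\big)$.

\subsection{Main Results: Optimal Regret}\label{ssec:results}
Our first theorem covers every smoothness. It is proved in Appendix \ref{app:spectral}.

\begin{theorem}\label{thm:spectral}
Let $f$ be the Mat\'ern GGP \eqref{eq:ggp}, with $s>0$ fixed, and let $L=N^{b+o(1)}$.
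\begin{enumerate}
\item[(i)] Under Assumption \ref{ass},
\[
V_{N,L}=\big(T_b(v)+o(1)\big)\sqrt{2\log N},\qquad \inf\E\, r_{N,L}=\big(T_1(v)-T_b(v)+o(1)\big)\sqrt{2\log N}.
\]
In particular, $V_{N,L}=(T_b(v_N)+o(1))\sqrt{2\log N}$ uniformly over all vertex-transitive weighted graphs and all $\kappa$.
\item[(ii)] On arbitrary graphs, suppose that $v_{N,x}\to v$ uniformly over sets $S_N'$ with $\liminf|S_N'|/N>0$. Then both conclusions of Proposition \ref{prop:layered} hold for some $S_N\subset S'_N$ with $|S_N'\setminus S_N|=o(N)$.
\end{enumerate}
\end{theorem}

On a transitive graph the eigenvalues alone thus determine the optimal regret to this accuracy. Part (ii) shows that on any graph the local spectrum gives the answer outside a small set of exceptional vertices. The maximum may of course lie in that set. Our second theorem, proved in Appendix \ref{app:general}, accounts for all vertices when $s\le1$.

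\begin{theorem}\label{thm:general}
Let $f$ be a free field, for instance a Mat\'ern GGP with $s\le1$ and $\kappa>0$ on any weighted graph. Scale it so that $\max_xG(x,x)=1$, and let $L=N^{b+o(1)}$. Then, uniformly over all such fields,
\[
V_{N,L}=\big(\Gamma_b(G)+o(1)\big)\sqrt{2\log N},\qquad \Gamma_b(G)=\sup_\mu\int T_b(v_{\mu,x})\,d\mu(x),
\]
where the supremum is over probability measures on $\M_N$.
\end{theorem}

Finally, we determine the number of queries needed to approach the maximum.

\begin{corollary}\label{cor:budget}
Under Assumption \ref{ass}, let $\breve h$ be the greatest convex minorant of $h$ on $[0,1]$, and let $b^*=\sup_q\big(h(q)-\breve h(q)\big)$. Then $T_1(v)=\int_0^1(\breve h')^{1/2}dq$. The optimal expected regret with $N^{b+o(1)}$ queries is $o(\sqrt{\log N})$ if and only if $b\ge b^*$.
\end{corollary}

In particular, every positive power of $N$ suffices if and only if $h$ is convex.

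\section{Examples}\label{sec:examples}
\subsection{The Flat Torus}\label{ssec:torus}
Let $\M_N$ be the grid with $N=n^m$ points on the $m$-dimensional flat torus, with weight $n^2$ between neighbors. Take the inverse length scale $\kappa=n^\theta$ with $0<\theta<1$. The eigenvalue with frequency $k$ is of order $|k|^2$, and is asymptotic to $4\pi^2|k|^2$ when $|k|\ll n$. The variance therefore concentrates at $|k|\asymp\kappa$ if $s>m/2$, and at $|k|\asymp n$ if $s<m/2$. If $s=m/2$, it is spread uniformly in $\log|k|$ between these two scales. In each case the optimal string is straight on $(0,1]$, and Theorem \ref{thm:spectral} gives the following values.
\[
\begin{array}{c|c|c|c}
 & h(q),\ q>0 & T_b(v) & b^*\\ \hline
s>m/2 & \theta & \sqrt{b\wedge\theta} & \theta\\
s=m/2 & \theta+(1-\theta)q & \sqrt{1-(\theta-b)_+} & \theta\\
s<m/2 & 1 & \sqrt b & 1
\end{array}
\]
At $s=m/2$, explaining almost all of the variance takes $N^{1-o(1)}$ modes, yet $N^\theta$ queries find a near maximum.

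\subsection{Squared Exponential Priors}\label{ssec:SE}
Theorem \ref{thm:spectral} fails for the weights $w_i\propto e^{-\tau\lambda_i}$. Let $\M_N=\{1,\dots,n\}^2$ and join points that share a row or a column. This graph is transitive, with eigenvalues $0,n,2n$ of multiplicities $1$, $2(n-1)$, $(n-1)^2$. Choose $\tau$ with $e^{-\tau n}=1/(9n)$. The limiting profile has jumps $0.81$, $0.18$, $0.01$ at $t=0,\frac12,1$, so
\[
T_1(v)\le\sqrt{0.18/2}+\sqrt{0.01}=0.4 .
\]
However, the middle eigenspace contributes a row effect and a column effect, each of variance $0.09+o(1)$. They can be maximized separately, which gives $\E\max f\ge(0.3\sqrt2-o(1))R$. Since $0.3\sqrt2>0.42$, the formula does not hold.

\subsection{Cover Times}
Let $t_{\rm cov}$ be the expected time for simple random walk started at a vertex $o$ to visit all vertices of a connected graph with edge set $E$.

\begin{corollary}\label{cor:cover}
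Uniformly over connected vertex-transitive graphs with $N$ vertices and any degree $d$,
\[
t_{\rm cov}=\big(T_1(v_N)^2+o(1)\big)\Big(\sum_{i\ge2}\frac d{\lambda_i}\Big)\log N,
\]
where $v_N$ is computed with $s=1$ and $\kappa=0$. For an arbitrary connected graph on $\M_N\cup\{o\}$, let $\mathcal R$ be the largest effective resistance to $o$, and let $\mathcal RG$ be the inverse of the Laplacian with the row and column of $o$ removed. Then $t_{\rm cov}=(\Gamma_1(G)^2+o(1))\,2|E|\mathcal R\log N$.
\end{corollary}

\begin{proof}
Let $M$ be the expected maximum of the free field pinned at $o$, and let $\mathcal R^*\le2\mathcal R$ be the resistance diameter. Zhai \cite[Theorem 1.1]{Zhai} proved that, for universal $c,C$ and all $u\ge C$, the random cover time differs from $|E|M^2$ by more than $|E|(M\sqrt{u\mathcal R^*}+u\mathcal R^*)$ with probability at most $Ce^{-cu}$. Hence $t_{\rm cov}=|E|\big(M^2+O(M\sqrt{\mathcal R^*}+\mathcal R^*)\big)$. Theorem \ref{thm:general} with $L=N$ gives the second claim. In the transitive case the pinned field has the law of $\sqrt{Z/N}\,(f-f(o))$, with $f$ as in \eqref{eq:ggp}, and $\mathcal R^*\le4Z/N$. Now apply Theorem \ref{thm:spectral} and $2|E|=Nd$.
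\end{proof}

For the two-dimensional torus, $v(t)=t$ and $Z\sim N\log N/(4\pi)$. This gives $t_{\rm cov}\sim N\log^2N/\pi$, in agreement with \cite{DPRZ}.

\section{Discussion}\label{sec:discussion}
We have reduced Bayesian optimization with graph Mat\'ern priors to a one-dimensional variational problem. The results have the following limits.

\paragraph{Finer Scales}
All formulas carry an additive error $o(\sqrt{\log N})$. They give no rates for a fixed smooth prior on a fixed manifold, as in \cite{KSY}, where the maximum is bounded. They also do not distinguish among budgets of size $N^{o(1)}$.

\paragraph{Inhomogeneous Graphs}
For $s>1$ we do not control the exceptional vertices in Theorem \ref{thm:spectral}(ii), and we have not verified Assumption \ref{ass} for random geometric graphs. For $s\le1$ there is no such restriction. The algorithm behind Theorem \ref{thm:general} takes a nearly optimal measure $\mu$ as input, and we have not studied the cost of finding it.

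\paragraph{Other Priors and Algorithms}
We use the full Mat\'ern spectrum. Truncated and squared exponential priors can behave differently, because Lemma \ref{lem:ball} needs the weights to decay polynomially in the eigenvalue. It remains open whether an upper confidence bound rule can be tuned to attain $T_b$.

\appendix

\section{Proofs of Lemma \ref{lem:string} and Corollary \ref{cor:budget}}\label{app:string}

\begin{proof}[Proof of Lemma \ref{lem:string}]
(i) Given a maximizer $\alpha$, put $\rho_0=0$ and $\rho_j=\max\{\rho_{j-1}+\alpha_j,\,t_j-b\}$. By induction,
\[
\rho_j=\max_{0\le i\le j}\Big\{(t_i-b)_++\sum_{l=i+1}^j\alpha_l\Big\}\le t_j .
\]
Since $(t_j-b)_+\le\rho_j\le t_j$, the increments of $(\rho_j)$ are feasible. They dominate $\alpha$, so they are optimal.

(ii) If $\rho$ is feasible for $b$ and $\theta=b'/b$, then $\theta\rho+(1-\theta)h$ is feasible for $b'$. Its derivative is at least $\theta\rho'$. This argument does not require $b\le1$.

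(iii) Let $q_0=0$ and $q_j=v(t_j)$, so that $t_{j-1}\le h\le t_j$ on $(q_{j-1},q_j]$. If $\rho$ is feasible in \eqref{eq:T}, then $(t_{i-1}-b)_+\le\rho\le t_j$ on $(q_{i-1},q_j]$. Hence $\alpha_j=\int_{q_{j-1}}^{q_j}\rho'$ is feasible in \eqref{eq:Tdisc}, and Cauchy--Schwarz gives the first inequality.

For the second, take $(\rho_j)$ from (i) and let $\bar\rho$ increase linearly from $\rho_{j-1}$ to $\rho_j$ on $(q_{j-1},q_j]$. Then $\int\sqrt{\bar\rho'}=T_b(v;\mathbf t)$ and $h-b-\delta\le\bar\rho\le h+\delta$. The function $(\bar\rho-\delta)_+$ is feasible for $b+2\delta$, and by Cauchy--Schwarz the truncation loses at most $\sqrt\delta$. Now use (ii), the bound $\sqrt{b/(b+2\delta)}\ge1-\delta/b$, and $T_{b+2\delta}(v)\le1$. Continuity follows by choosing the interior grid points among the continuity points of the limiting profile.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:budget}]
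By Theorem \ref{thm:spectral}, it suffices to compute $T_1(v)$ and to show that $T_b(v)=T_1(v)$ exactly when $b\ge b^*$. Here $v(1)=1$ and $h$ is lower semicontinuous. Hence $\breve h$ is continuous, equals $h$ at $0$ and $1$, and is affine near every point where $\breve h<h$.

Put $\varphi=(\breve h')^{-1/2}$, a nonincreasing function. If $h(q)>0$, then $h(q)(\cdot-q)_+$ is a convex minorant of $h$, so $\breve h'>0$ to the right of $q$. Thus $h$, and with it every feasible $\rho$, vanishes on the interior of $\{\varphi=\infty\}$. We omit that set from the integrals.

Each set $\{\varphi>u\}$ is an initial interval, and at its right endpoint $\breve h=h$. For feasible $\rho$ this gives $\int_{\varphi>u}\rho'\le\int_{\varphi>u}\breve h'$. Integrating over $u$ yields $\int\varphi\rho'\le\int(\breve h')^{1/2}$. Expanding the square,
\begin{equation}\label{eq:stability}
\int\varphi\,\big((\rho')^{1/2}-(\breve h')^{1/2}\big)^2\le2\Big(\int(\breve h')^{1/2}-\int(\rho')^{1/2}\Big).
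\end{equation}
So $T_b(v)\le\int(\breve h')^{1/2}$, with equality if $b\ge b^*$, since $\breve h$ is then feasible. This includes $b=1$.

Conversely, suppose that equality holds for $b$, and let $\rho_n$ be a maximizing sequence. By \eqref{eq:stability}, $\rho_n'\to\breve h'$ almost everywhere along a subsequence. Fatou's lemma gives, for every $q$,
\[
h(q)-b\le\limsup\rho_n(q)\le h(1)-\int_q^1\breve h'=\breve h(q).
\]
Hence $b\ge b^*$.
\end{proof}

\section{Proof of Proposition \ref{prop:layered}}\label{app:layered}
After rescaling we may assume $v(1)\le1$. We fix a grid of mesh at most $\delta$ with interior points in $D$, and then a small $\eps>0$. Constants $C$ may depend on $v$ and the grid, but not on $\eps$ or $N$. Put
\[
\chi_j=\phi_{t_j}-\phi_{t_{j-1}},\qquad\mathcal J=\{j:v_j>0\},\qquad e_j=\chi_j/\sqrt{v_j}\quad(j\in\mathcal J).
\]
By (a), the vectors $e_j(x)$, $j\in\mathcal J$, are orthonormal up to $o(1)$, and $\|\chi_j(x)\|=o(1)$ for $j\notin\mathcal J$. Property (c) holds trivially at $t=0$, and $\chi_j=(\phi-\phi_{t_{j-1}})-(\phi-\phi_{t_j})$. Therefore
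\begin{equation}\label{eq:bessel}
\int\ip{e}{e_j}^2d\mu\le N^{-t_{j-1}+o(1)}\qquad\text{for all unit vectors }e.
\end{equation}
Let $\mathcal N_j$ be a maximal $2\eps$-separated subset of $S_N$ for $d_{t_j}$. The $\eps$-balls around its points are disjoint, so (b) gives $|\mathcal N_j|\le N^{t_j+o(1)}$.

\subsection{The Bound for All Algorithms}
Condition on the noise and the internal randomness, and reveal the exact values $f(z_\ell)$. Let $\mathcal F_\ell$ be generated by the first $\ell$ of them. Let $P_\ell$ be the projection onto the span of $\phi(z_1),\dots,\phi(z_\ell)$, and note that $P_\ell$ is $\mathcal F_{\ell-1}$-measurable. Each query either reveals nothing or reveals $g$ along a new predictable direction orthogonal to the earlier ones. In the second case the revealed coordinate is standard normal given the past. Consequently, with $M_\ell(a)=\ip{g}{P_\ell a}$, the process
\begin{equation}\label{eq:mart}
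\exp\big(uM_\ell(a)-u^2\|P_\ell a\|^2/2\big)
\end{equation}
is a martingale for all deterministic $a\in\mathcal H$ and $u\in\mathbb R$. In particular,
\begin{equation}\label{eq:crude}
\Prob\big(|M_L(a)|>2\|a\|R\big)\le2N^{-4}.
\end{equation}
The next lemma says that a union bound need only count the vectors that the queries can reach.

\begin{lemma}\label{lem:search}
Let $\mathcal A$ be a family of at most $N$ vectors of norm at most $A$. Suppose that for every orthogonal projection $P$ of rank at most $L$, at most $K$ of them satisfy $\|Pa\|>\eps'$. Then for $u>0$,
\[
\Prob\Big(\max_{a\in\mathcal A}M_L(a)>Au+2\eps'R\Big)\le N^{-3}+Ke^{-u^2/2}.
\]
\end{lemma}

\begin{proof}
Let $\tau_a$ be the last $\ell\in\{0,\dots,L\}$ with $\|P_\ell a\|\le\eps'$. It is a stopping time because $\|P_\ell a\|$ is nondecreasing and predictable. By \eqref{eq:mart}, $\Prob(M_{\tau_a}(a)>2\eps'R)\le N^{-4}$. Applying \eqref{eq:mart} from time $\tau_a$ on gives
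\[
\Prob\big(M_L(a)-M_{\tau_a}(a)>Au\big)\le e^{-u^2/2}\,\Prob(\tau_a<L).
\]
Finally, $\tau_a<L$ means $\|P_La\|>\eps'$, so $\sum_a\Prob(\tau_a<L)\le K$.
\end{proof}

Fix $i\le j$ and a unit vector $(\zeta_l)$ indexed by $\mathcal J\cap[i,j]$, and put $a(x)=\sum_l\zeta_le_l(x)$. Then $\|a(x)\|=1+o(1)$ and $\|a(x)-a(y)\|\le C_0d_{t_j}(x,y)$ for a constant $C_0$. For $P$ of rank at most $L$, summing \eqref{eq:bessel} over an orthonormal basis of its range gives
\[
\int\|Pa\|^2d\mu\le N^{b-t_{i-1}+o(1)}.
\]
If $x\in\mathcal N_j$ and $\|Pa(x)\|>2C_0\eps$, then $\|Pa\|\ge C_0\eps$ on the $\eps$-ball around $x$. By (b), there are at most $N^{t_j+b-t_{i-1}+o(1)}$ such points. There are also at most $|\mathcal N_j|$ of them. So Lemma \ref{lem:search} applies to $\{a(x):x\in\mathcal N_j\}$ with $K=N^{\beta_{ij}+o(1)}$.

Take $u=(\sqrt{\beta_{ij}}+\eps)R$, and pass from $\mathcal N_j$ to $S_N$ using \eqref{eq:crude}. Except with probability $N^{-\eps^2+o(1)}$,
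\[
M_L(a(x))\le\big(\sqrt{\beta_{ij}}+C\eps\big)R\qquad\text{for all }x\in S_N.
\]
Apply this to all $i\le j$ and to all $\zeta$ in a finite $\eps$-net of the unit sphere. The numbers $m_l(x)=M_L(e_l(x))/R$ then satisfy
\[
\sum_{l\in\mathcal J\cap[i,j]}m_l(x)^2\le(1+C\eps)\beta_{ij},
\]
where we used $\beta_{ij}\ge t_j-t_{i-1}>0$. By \eqref{eq:crude}, the layers $j\notin\mathcal J$ contribute $o(R)$ uniformly in $x$. A queried point $x\in S_N$ has $P_L\phi(x)=\phi(x)$, and hence
\[
f(x)=M_L(\phi(x))=R\sum_{l\in\mathcal J}\sqrt{v_l}\,m_l(x)+o(R)\le\big(T_b(v;\mathbf t)+C\eps\big)R .
\]
By Lemma \ref{lem:string}(iii), part (i) follows on choosing first $\delta$ and then $\eps$ small.

\subsection{Analysis of Algorithm \ref{alg}}
Choose $b'<b$ with $\sqrt{b'/b}\ge1-\gamma/4$. Then choose $\delta$ with $b'+9\sqrt\delta<b$ and $4\sqrt\delta<\gamma/4$. Let $\alpha_j$ and $\rho_j$ be given by Lemma \ref{lem:string}(i) for the width $b'$, with $\rho_0=0$. By the same lemma,
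\begin{equation}\label{eq:target}
\sum_j\sqrt{v_j\alpha_j}\ge T_b(v)-\gamma/4,\qquad t_j-b'\le\rho_j\le t_j .
\end{equation}

\paragraph{Step 1: The Cells.}
Let $\pi_J(x)$ be a point of $\mathcal N_J$ nearest to $x$. For $j<J$, let $\pi_j(x)$ be a point of $\mathcal N_j$ nearest to $\pi_{j+1}(x)$ for $d_{t_j}$, with a fixed rule for ties. The fibers of the maps $\pi_j$ form nested partitions. Since $d_t$ increases with $t$, the fibers of $\pi_j$ have $d_{t_j}$-diameter at most $4J\eps$.

Order $S_N$ so that every fiber is consecutive, and let $\omega\mapsto x(\omega)$ be the nondecreasing map that sends Lebesgue measure on $[0,1)$ to $\mu$. The fibers of $\pi_j$ become intervals. Cut them further at all multiples of $N^{-t_l}$, $l\le j$, and call the result $\mathcal I_j$. These partitions are nested, and $\mathcal I_j$ consists of at most $N^{t_j+o(1)}$ intervals of length at most $N^{-t_j}$. For $I\in\mathcal I_j$ choose $x_I\in x(I)$. If $j<J$, let $\mu_I$ be $\mu$ conditioned on $\{d_{t_j}(x_I,\cdot)\le\eps\}$. If $j=J$, let $\mu_I$ be the point mass at $x_I$.

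For $j\in\mathcal J$ write $e_j(\omega)=e_j(x(\omega))$. For $j\notin\mathcal J$, enlarge $\mathcal H$ by one new orthonormal vector for each $I\in\mathcal I_j$, and let $e_j(\omega)$ be that vector when $\omega\in I$. The new coordinates of $g$ serve as the independent draws in the algorithm. Now \eqref{eq:bessel} holds for every $j$, with $d\omega$ in place of $d\mu$. Put
\[
X_j(\omega)=\ip{g}{e_j(\omega)},\qquad F_j(\omega)=\Big(\sum_{l\le j}\big(R\sqrt{\alpha_l}-X_l(\omega)\big)_+^2\Big)^{1/2}.
\]

\paragraph{Step 2: Some Point Nearly Meets All Targets.}
Let $E_\omega=\{F_J(\omega)=0\}$ and $W=\int_0^1\mathbf 1_{E_\omega}\,d\omega$. The vector $(X_j(\omega))_j$ has covariance $I+o(1)$, so $\E W\ge N^{-\rho_J-o(1)}$.

For a pair $(\omega,\omega')$, let $i$ be the largest $j$ such that $|\ip{e_j(\omega')}{e_l(\omega)}|>\eps$ for some $l$, with $i=0$ if there is none. By \eqref{eq:bessel} and Markov's inequality, for fixed $\omega$ the set of $\omega'$ with a given value of $i$ has measure at most $N^{-t_i+\delta+o(1)}$. On $E_\omega\cap E_{\omega'}$ we have $\ip ga\ge(2\rho_J-\rho_i)R$, where
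\[
a=\sum_l\sqrt{\alpha_l}\,e_l(\omega)+\sum_{j>i}\sqrt{\alpha_j}\,e_j(\omega'),\qquad\|a\|^2\le2\rho_J-\rho_i+2J\eps+o(1).
\]
The Gaussian tail bound and the inequality $p^2/(p+p')\ge p-p'$ give
\[
\Prob(E_\omega\cap E_{\omega'})\le N^{-2\rho_J+\rho_i+2J\eps+o(1)}.
\]
Since $\rho_i\le t_i$, it follows that $\E W^2\le N^{-2\rho_J+\delta+2J\eps+o(1)}$. If $2J\eps<\delta$, then for large $N$
\[
\Prob(W>0)\ge(\E W)^2/\E W^2\ge N^{-2\delta}.
\]

The variable $F^*=\min_\omega F_J(\omega)$ is a $(1+o(1))$-Lipschitz function of $g$, and it vanishes with probability at least $N^{-2\delta}$. Gaussian concentration forces $\E F^*\le(1+o(1))\sqrt{2\delta}R$. A second application gives $F^*\le2\sqrt\delta R$ with high probability.

\paragraph{Step 3: The Scores Are Accurate.}
Let $I\in\mathcal I_j$ with $j<J$. Since $v$ is continuous at $t_j$, there is $t'\in D$ with $t'>t_j$ and $v(t')-v(t_j)<\eps^2$. By Jensen's inequality, (b) and (c),
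\[
\Big\|\int(\phi-\phi_{t'})\,d\mu_I\Big\|^2\le N^{t_j-t'+o(1)}\to0 .
\]
Together with (a), this shows that $\int\phi\,d\mu_I$ is within $3\eps$ of $\phi_{t_j}(x_I)$. It is therefore within $C\eps$ of $\phi_{t_j}(x(\omega))$ for every $\omega\in I$. The last statement also holds for $j=J$.

Draw the samples and the noise in advance for all cells. With high probability $|f|\le3R$ on $S_N$. Given such an $f$, Hoeffding's inequality and the Gaussian tail bound give $|Y_I-\int f\,d\mu_I|\le\eps R$, except with probability $O(e^{-c\eps^2\log^2N})$. Take a union bound over the cells, and over the at most $N^{2+o(1)}$ Gaussian variables $\ip{g}{\int\phi\,d\mu_I-\phi_{t_j}(x(\omega))}$. With high probability,
\[
|Y_I-\ip{g}{\phi_{t_j}(x(\omega))}|\le C\eps R\qquad\text{for all }j\text{ and all }\omega\in I\in\mathcal I_j .
\]
For small $\eps$, this implies
\begin{equation}\label{eq:accurate}
|\widehat F_I-F_j(\omega)|\le\sqrt\delta R\qquad\text{for all }j\text{ and all }\omega\in I\in\mathcal I_j .
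\end{equation}

\paragraph{Step 4: Budget and Value.}
On the event \eqref{eq:accurate}, a retained cell $I\in\mathcal I_j$ has $F_j(\omega)\le4\sqrt\delta R$ for all $\omega\in I$. For fixed $\omega$, this inequality implies
\[
\sum_{l\le j}\sqrt{\alpha_l}\,X_l(\omega)\ge\big(\rho_j-4\sqrt{\delta\rho_j}\big)R,
\]
which has probability at most $N^{-\rho_j+8\sqrt\delta+o(1)}$. Fix one $\omega$ in each cell of $\mathcal I_{j+1}$. By \eqref{eq:target}, the expected number of cells of $\mathcal I_{j+1}$ scored on the event \eqref{eq:accurate} is at most
\[
N^{t_{j+1}-\rho_j+8\sqrt\delta+o(1)}\le N^{b'+9\sqrt\delta+o(1)}.
\]
By Markov's inequality, with high probability the budget does not run out.

By Step 2 and \eqref{eq:accurate}, all cells containing a minimizer of $F_J$ are retained. So the algorithm returns a queried point $x(\omega)$ with $F_J(\omega)\le4\sqrt\delta R$. With high probability the layers $j\notin\mathcal J$ contribute $o(R)$ uniformly. Cauchy--Schwarz and \eqref{eq:target} now give
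\[
f(x(\omega))=\sum_{j\in\mathcal J}\sqrt{v_j}\,X_j(\omega)+o(R)\ge R\sum_j\sqrt{v_j\alpha_j}-F_J(\omega)-o(R)\ge(T_b(v)-\gamma)R .
\]
This proves part (ii). \qed

\section{Proof of Theorem \ref{thm:spectral}}\label{app:spectral}
We first record a way of obtaining property (b) from a packing bound. It is also used in Appendix \ref{app:general}.

\begin{lemma}\label{lem:prune}
Let $\nu$ be a probability measure on $S'_N$. Suppose that for all fixed $t\in D\cup\{1\}$ and $\eps>0$, every $\eps$-separated subset of $(S_N',d_t)$ has at most $N^{t+o(1)}$ points. Then there is $S_N\subset S_N'$ with $\nu(S_N)\ge1-1/\log N$ such that $\nu$ conditioned on $S_N$ satisfies (b).
\end{lemma}

\begin{proof}
Enumerate the pairs $(t,\eps)$ with $1/\eps\in\mathbb N$, and let $n_k$ be the largest size of a separated set for the $k$-th pair. Whenever, for some $k$, the ball around a remaining point has remaining mass below $2^{-k}/(n_k\log N)$, delete that ball. The centers used for a given $k$ are separated, so the total deleted mass is at most $1/\log N$. When no deletion is possible, (b) holds.
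\end{proof}

Take $\mathcal H=\mathbb R^N$ and $\phi(x)=(\sqrt{Nw_i}\,\psi_i(x))_i$. For $t<1$, let $\phi_t(x)$ keep only the coordinates with $w_i\ge N^{-t}$. Then
\[
\ip{\phi_t(x)}{\phi_{t'}(x)}=v_{N,x}(t\wedge t'),\qquad d_t(x,y)=\|\phi_t(x)-\phi_t(y)\|,\qquad\frac1N\sum_x\phi(x)\phi(x)^\top=\operatorname{diag}(w_i).
\]
Let $D$ be any countable dense set of continuity points of $v$ in $(0,1)$. These identities give (a) and (c) for the uniform measure on any set of size comparable to $N$ on which $v_{N,x}\to v$ uniformly. Property (b) is trivial at $t=1$. For $t<1$ it comes from the next lemma, which is the only place where the Mat\'ern form of the weights is used.

\begin{lemma}\label{lem:ball}
For every graph with $N\ge3$ and every $t\in(0,1)$, there is a function $m_t\ge0$ on $\M_N$ with
\[
\frac1N\sum_xm_t(x)\le\frac2{\log N},\qquad m_t(x)\le\max_yv_{N,y}(t)-v_{N,x}(t)+\frac{2v_{N,x}(t)}{\log N},
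\]
such that, whenever $m_t(x)\le\eps^2/2$,
\[
\#\{y:d_t(x,y)\le\eps\}\ge\frac{N^{1-t}}{C_s(\log N)^s\,(1+\Var f(x))}.
\]
The constant $C_s$ depends only on $s$.
\end{lemma}

\begin{proof}
Put $\Lambda=(N^t/Z)^{1/s}$. The modes kept in $\phi_t$ satisfy $\kappa^2+\lambda_i\le\Lambda$. If $\Lambda<\kappa^2$, then $\phi_t=0$ and we take $m_t=0$. Otherwise let $u=1/(\Lambda\log N)$ and $p=e^{-u\Delta_N}$, a symmetric stochastic matrix. Define $m_t(x)=\sum_yp(x,y)d_t(x,y)^2$. Since
\[
\sum_yp(x,y)\ip{\phi_t(x)}{\phi_t(y)}=N\sum_{i:\,w_i\ge N^{-t}}w_ie^{-u\lambda_i}\psi_i(x)^2\ge\Big(1-\frac1{\log N}\Big)v_{N,x}(t),
\]
we have
\[
m_t(x)\le\sum_yp(x,y)v_{N,y}(t)-v_{N,x}(t)+\frac{2v_{N,x}(t)}{\log N}.
\]
This gives the pointwise bound on $m_t$. It also gives the average bound, because the columns of $p$ sum to one.

Let $B$ be the $\eps$-ball around $x$. If $m_t(x)\le\eps^2/2$, then $\sum_{y\in B}p(x,y)\ge\frac12$ by Markov's inequality. By Cauchy--Schwarz,
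\begin{equation}\label{eq:CS}
\frac14\le|B|\sum_yp(x,y)^2=|B|\sum_ie^{-2u\lambda_i}\psi_i(x)^2 .
\end{equation}
Because $u\kappa^2\le1$, every mode with $w_i>0$ satisfies
\[
e^{-2u\lambda_i}\le C_s(1+u\lambda_i)^{-s}\le C_su^{-s}(\kappa^2+\lambda_i)^{-s}=C_s(\log N)^sN^tw_i .
\]
If $\kappa=0$, the constant mode contributes a further $1/N$. The last sum in \eqref{eq:CS} is therefore at most $C_s(\log N)^sN^{t-1}\Var f(x)+1/N$, and the claim follows.
\end{proof}

\paragraph{Part (i).}
Under Assumption \ref{ass}, $\max_xm_t(x)\to0$ for each $t\in D$, and the variances are bounded. Lemma \ref{lem:ball} gives (b) for the uniform measure on $\M_N$, so $f$ is layered on all of $\M_N$. Since $\E\max|f|^2=O(R^2)$, Proposition \ref{prop:layered} yields $V_{N,L}/R\to T_b(v)$. Taking $L=N$ gives the expected maximum, and hence the regret. The statement for transitive graphs follows by passing to subsequences along which $v_N$ converges and using the continuity of $T_b$.

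\paragraph{Part (ii).}
Enumerate $D=\{t^{(1)},t^{(2)},\dots\}$. Discard from $S_N'$ the vertices with $\sum_k2^{-k}m_{t^{(k)}}(x)>(\log N)^{-1/2}$. By Lemma \ref{lem:ball} there are $o(N)$ of them. Around each remaining vertex, the $d_t$-ball of radius $\eps/2$ in $\M_N$ has at least $N^{1-t-o(1)}$ points. Hence $\eps$-separated sets of remaining vertices have at most $N^{t+o(1)}$ points. Lemma \ref{lem:prune}, applied to the uniform measure, produces the set $S_N$ on which $f$ is layered. \qed

\section{Proof of Theorem \ref{thm:general}}\label{app:general}
On an inhomogeneous graph we cut the field along the level sets of the Green function, rather than along frequencies.

\subsection{Truncated Green Functions}
Add a vertex $o$ and define conductances $c_{xy}=-Q_{xy}$ and $c_{xo}=\sum_yQ_{xy}$. Every vertex is connected to $o$, because $Q$ is positive definite. Replace each edge of positive conductance by a copy of $[0,1]$. Let $\mathcal H$ be the space of continuous functions on this metric graph that vanish at $o$, are absolutely continuous on each edge, and have finite norm
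\[
\|F\|^2=\sum_{\text{edges }e}c_e\int_e(F')^2 .
\]
Let $G_x$ be the linear interpolation of $G(x,\cdot)$, with $G_x(o)=0$. For every vertex $x$ we have $\ip{G_x}{F}=F(x)$, so we may take $\phi(x)=G_x$. In particular, $|F(x)|\le\|F\|$. The maximum principle gives $0\le G_x\le G(x,x)$.

For $q\ge0$, put $G_x^q=G_x\wedge q$ and $H_x^q=(G_x-q)_+$. The derivative of $G_x^q$ is $G_x'\mathbf 1\{G_x<q\}$ almost everywhere, and hence
\begin{equation}\label{eq:F1}
\ip{G_x^q}{G_x^{q'}}=\ip{G_x}{G_x^{q\wedge q'}}=q\wedge q'\wedge G(x,x).
\end{equation}
Thus $G_x^q$ and $H_x^q$ have norm at most one.

\begin{lemma}\label{lem:potential}
Let $x,y\in\M_N$ and $0\le q\le r$.
\begin{enumerate}
\item[(i)] If $F\ge0$, then $\ip{G_x^q}{F}\ge0$.
\item[(ii)] If $G(x,y)\le r$, then $\ip{H_x^r}{H_y^r}\le0$ and $\ip{G_x^r}{G_y^r}=G(x,y)+\ip{H_x^r}{H_y^r}$.
\item[(iii)] We have $\|G_x^q-G_y^q\|^2\le2\|G_x^r-G_y^r\|$.
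\end{enumerate}
\end{lemma}

\begin{proof}
(i) The current generated by $G_x$ is an acyclic unit flow from $x$ to $o$. By flow decomposition, there is a random path from $x$ to $o$, along which $G_x$ strictly decreases, that uses each edge with probability equal to its current. So $\ip{G_x^q}{F}$ is the expected drop of $F$ along the part of the path where $G_x<q$. This equals the expected value of $F$ at the first point of the path with $G_x\le q$, which is nonnegative.

(ii) We have $\ip{G_x}{H_y^r}=H_y^r(x)=0$, and likewise $\ip{G_y}{H_x^r}=0$. Hence $\ip{H_x^r}{H_y^r}=-\ip{G_x^r}{H_y^r}\le0$ by (i). Expanding $\ip{G_x-H_x^r}{G_y-H_y^r}$ gives the identity.

(iii) Let $F=G_x^q-G_y^q$ and $\widetilde F=|G_x^r-G_y^r|$. Then $|F|\le\widetilde F$ pointwise, and (i) gives
\[
\|F\|^2=\ip{G_x^q}{F}-\ip{G_y^q}{F}\le\ip{G_x^q+G_y^q}{\widetilde F}\le2\|\widetilde F\|=2\|G_x^r-G_y^r\|.\qedhere
\]
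\end{proof}

On a tree rooted at $o$, all $x\in B_z(q)$ have the same truncation $G_x^q$. The next lemma extends this to every network, up to bounded multiplicity.

\begin{lemma}\label{lem:ramsey}
For every $\eps>0$ there is $K(\eps)<\infty$, independent of the network, with the following property. For all $z\in\M_N$ and $q\ge0$, every subset of $B_z(q)$ that is $\eps$-separated for the distance $\|G_x^q-G_y^q\|$ has at most $K(\eps)$ points.
\end{lemma}

\begin{proof}
Choose $n\ge2$ with $5n^{-1/4}\le\eps$, and color each pair $\{x,y\}$ by $\lceil nG(x,y)\rceil\in\{0,\dots,n\}$. By Ramsey's theorem, any set that is large enough in terms of $n$ contains $n$ points whose pairs all satisfy $r-1/n<G(x,y)\le r$ for one number $r\ge0$. We show that two of these points are within distance $\eps$.

Let $H=\sum_xH_x^r$, summed over the $n$ points. Lemma \ref{lem:potential}(ii) gives $\|H\|^2\le n$. On the other hand, $H(z)\ge n(q-r)_+$. Therefore
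\begin{equation}\label{eq:qr}
(q-r)_+\le n^{-1/2}.
\end{equation}
Since $\|H\|^2\ge0$, some pair has $\ip{H_x^r}{H_y^r}\ge-1/(n-1)$. For this pair, \eqref{eq:F1} and Lemma \ref{lem:potential}(ii) give
\[
\|G_x^r-G_y^r\|^2\le2r-2G(x,y)+\frac2{n-1}\le\frac6n .
\]
By Lemma \ref{lem:potential}(iii), the truncations at level $q\wedge r$ are within $3n^{-1/4}$ of each other. By \eqref{eq:F1} and \eqref{eq:qr}, raising the level to $q$ moves each of them by at most $n^{-1/4}$. Hence $\|G_x^q-G_y^q\|\le5n^{-1/4}\le\eps$.
\end{proof}

\begin{lemma}\label{lem:mass}
Let $\mu$ be a probability measure on $\M_N$, let $S\subset\M_N$, and let $p,\eps>0$.
\begin{enumerate}
\item[(i)] If $q\ge0$ and $\mu(B_x(q))\ge p$ for all $x\in S$, then every subset of $S$ that is $\eps$-separated for $\|G_x^q-G_y^q\|$ has at most $K(\eps)/p$ points.
\item[(ii)] If $q>0$ and $\mu(B_x(q-\eps))\le p$ for all $x\in S$, then $\int_S\ip{H_x^q}{F}^2d\mu(x)\le2K(\eps)\,p\,\|F\|^2$ for all $F\in\mathcal H$.
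\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $U\subset S$ is separated, then symmetry of $G$ and Lemma \ref{lem:ramsey} give
\[
p|U|\le\sum_{x\in U}\mu(B_x(q))=\int|U\cap B_z(q)|\,d\mu(z)\le K(\eps).
\]

(ii) Fix $z\in\M_N$ and a maximal $\eps$-separated subset $U$ of $S\cap B_z(q)$. Each $y\in S\cap B_z(q)$ is within $\eps$ of some $x\in U$. Since $G(y,y)\ge G(y,z)\ge q$, we have $G_x^q(y)\ge G_y^q(y)-\eps=q-\eps$, and so $y\in B_x(q-\eps)$. Therefore $\mu(S\cap B_z(q))\le K(\eps)p$.

The function $H_x^q$ vanishes on an edge unless $x\in B_z(q)$ for an endpoint $z\ne o$ of that edge. So for each edge, the points $x\in S$ for which $H_x^q$ does not vanish there have measure at most $2K(\eps)p$. By Cauchy--Schwarz, $\ip{H_x^q}{F}^2$ is at most the sum of $c_e\int_e(F')^2$ over the edges where $H_x^q$ does not vanish. Integrating over $x\in S$ proves the claim.
\end{proof}

\subsection{Every Free Field Has Layered Parts}

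\begin{lemma}\label{lem:regular}
Consider any sequence of free fields with maximal variance one. Let $\mu=\mu_N$ be probability measures, and let $\nu=\nu_N\le\mu$ be measures whose total mass is bounded below. Along a subsequence, there are a profile $v$ and subsets $S_N$ of the support of $\nu$ such that
\begin{enumerate}
\item[(i)] $\nu(S_N)\ge1/(2\log N)$, and $v_{\mu,x}\to v$ uniformly over $x\in S_N$;
\item[(ii)] $f$ is layered on $S_N$ with profile $v$, for the normalized restriction of $\nu$.
\end{enumerate}
\end{lemma}

\begin{proof}
Push $\nu$ forward under $x\mapsto v_{\mu,x}$ to the compact space of profiles bounded by one. Pass to a weakly convergent subsequence, and let $v$ be in the support of the limit. Taking neighborhoods of $v$ that shrink slowly enough, we obtain subsets $S_N'$ of the support of $\nu$ with $\nu(S_N')\ge1/\log N$, on which $v_{\mu,x}\to v$ uniformly.

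Let $D\subset(0,1)$ be a countable dense set of continuity points of $v$. Choose $\eps_N\to0$ so slowly that $K(\eps_N)\le\log N$ and that, for each $t\in D$ and all large $N$,
\begin{equation}\label{eq:close}
|v_{\mu,x}(t)-v(t)|<\eps_N\qquad\text{for all }x\in S_N' .
\end{equation}
Define $\phi_t(x)=G_x^{v(t)+2\eps_N}$ for $t\in D$. Property (a) follows from \eqref{eq:F1}, since $G(x,x)\to v(1)$ uniformly on $S_N'$.

For (b), fix $t\in D$ and $\eps>0$, and put $q=(v(t)-\eps_N)_+$. By Lemma \ref{lem:potential}(iii), $d_t(x,y)>\eps$ implies $\|\phi_t(x)-\phi_t(y)\|>\eps^2/2$. By \eqref{eq:F1}, this in turn implies $\|G_x^q-G_y^q\|>\eps^2/4$ for large $N$. Moreover, \eqref{eq:close} gives $\mu(B_x(q))\ge N^{-t}$ on $S_N'$. By Lemma \ref{lem:mass}(i), the $\eps$-separated subsets of $(S_N',d_t)$ have at most $K(\eps^2/4)N^t$ points. For $t=1$ the bound $N$ is trivial. Lemma \ref{lem:prune} now yields $S_N\subset S_N'$ satisfying (b), with $\nu(S_N)\ge1/(2\log N)$.

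For (c), note that $\phi(x)-\phi_t(x)=H_x^{v(t)+2\eps_N}$, and that $\mu(B_x(v(t)+\eps_N))<N^{-t}$ by \eqref{eq:close}. The normalized restriction of $\nu$ to $S_N$ is at most $(2\log N)\mu$. Lemma \ref{lem:mass}(ii) therefore bounds the integral in (c) by $4N^{-t}\log^2N$.
\end{proof}

\subsection{Conclusion of the Proof}
Consider any sequence of free fields and any $\gamma>0$. We use that $0\le T_b\le1$ and $\E\max|f|^2=O(R^2)$.

Suppose first that, along a subsequence, some algorithms achieve $\E f(z_L^*)\ge(\Gamma_b(G)+3\gamma)R$. Let $\mu$ be the law of $z_L^*$. By the definition of $\Gamma_b$, the variable $f(z_L^*)/R-T_b(v_{\mu,z_L^*})$ has mean at least $3\gamma$. Its second moment is bounded, so the event $E$ that it exceeds $2\gamma$ has probability bounded below. Apply Lemma \ref{lem:regular} to $\nu=\Prob(z_L^*\in\cdot\,,\,E)$. By continuity of $T_b$, we have $T_b(v_{\mu,x})\ge T_b(v)-\gamma$ on $S_N$ for large $N$. Hence
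\[
\Prob\big(z_L^*\in S_N,\ f(z_L^*)\ge(T_b(v)+\gamma)R\big)\ge\nu(S_N)\ge\frac1{2\log N}.
\]
This contradicts Proposition \ref{prop:layered}(i).

Suppose next that $V_{N,L}\le(\Gamma_b(G)-4\gamma)R$ along a subsequence. Choose $\mu$ with $\int T_b(v_{\mu,x})\,d\mu(x)\ge\Gamma_b(G)-\gamma$. Let $\nu$ be its restriction to the set where $T_b(v_{\mu,x})\ge\Gamma_b(G)-2\gamma$, which has mass at least $\gamma$. Lemma \ref{lem:regular} produces a layered part whose profile satisfies $T_b(v)\ge\Gamma_b(G)-2\gamma-o(1)$. Proposition \ref{prop:layered}(ii) then gives $V_{N,L}\ge(\Gamma_b(G)-3\gamma-o(1))R$ along a further subsequence, which is again a contradiction.

Thus $V_{N,L}/R-\Gamma_b(G)\to0$ along every sequence of free fields, as claimed. \qed

\end{document}
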